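# Sharp Hölder Stability and Well-Posedness of Lipschitz Set Optimization Problems at Almost Every Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study implicit set optimization problems on a compact subset of $\mathbb R^n$, ordered by the lower or upper set relation of an improvement set. No convexity, smoothness or constraint qualification is assumed. For Lipschitz data, and for almost every translation of the improvement set and level of the constraint, the minimal and weak minimal solution sets are Hölder continuous at the given problem under uniform perturbations of the data. Every exponent below $1/\max\{n,(n-1)^2\}$ is valid. If the improvement set is kept fixed and almost every term $a\|x\|^2+\langle v,x\rangle$ is added to the objective instead, the same holds for continuous perturbations, with threshold $1/\max\{n+2,n^2\}$. Both thresholds are optimal in every dimension, already for objectives whose values are finite subsets of the plane. Quantitative Levitin-Polyak and Hadamard well-posedness follow. Without a rate, the first result also holds for bounded discontinuous data when the objective space is finite dimensional.

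**Keywords** Set optimization · Improvement set · Hölder continuity · Levitin-Polyak well-posedness · Hadamard well-posedness

**Mathematics Subject Classification** 49J53 · 49K40 · 90C29 · 90C31

## 1 Introduction

In set optimization, decisions are compared through order relations between their image sets [15, 16]. The improvement sets of Chicco et al. [6] allow exact and approximate solutions to be treated together, and they were brought into set optimization in [8, 17]. Since data are seldom known exactly, one wants to know how far the solution set can move when the objective, the constraints and the order are perturbed.

Mao et al. [17] studied the semicontinuity of solution mappings under improvement sets, and Duy [10, 11] studied Levitin-Polyak (LP) and Hadamard well-posedness. Peng, Zeng, Chuong, Yun and Yang [18] treated both subjects for improvement sets and considered an implicit set optimization problem (ISOP) with constraints $h(x,t)\notin\operatorname{int}D$, $t\in T$. Their well-posedness theorems assume cone-convexity. For (ISOP), they also assume that the feasible set mapping is Berge continuous. They asked how far one can go without Berge continuity, and proposed Hölder continuity of the solutions as a further problem. Recently, Han [13] obtained an asymptotic error bound for cone-continuous objectives on compact sets.

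Rates of stability are known under structural conditions such as convexity or growth; see [2] for scalar problems and [1, 3] for vector problems. Another approach asks what happens for most problems. Baire category arguments give qualitative results [7, 19, 24]. Sard-type theorems give regularity at almost every parameter for smooth [20] or semi-algebraic [5, 9] data, but Sard's theorem fails for functions of low smoothness [22].

This leads to the following question. *Is the solution set of a constrained set optimization problem with merely Lipschitz data Hölder stable at almost every parameter, and what is the best exponent?* The main obstacle is that relaxing a constraint admits both new candidates and new competitors. The solution set is therefore not monotone in the constraint level, and there is no scalar optimal value to restore monotonicity.

The purpose of this paper is to answer this question. Put
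$$\kappa_0=\max\{n,(n-1)^2\},\qquad \kappa_1=\max\{n+2,n^2\}.$$
For Lipschitz data on a compact subset of $\mathbb R^n$, we prove the following.

- For almost every translation of the improvement set and level of the constraint, the solution sets are Hölder continuous at the given problem with every exponent below $1/\kappa_0$ (Theorems 3.5 and 4.2).
- For a fixed improvement set, and so in particular for exact minimal solutions, the threshold is $1/\kappa_1$. This holds for almost every added term $a\|x\|^2+\langle v,x\rangle$ and constraint level, under perturbations that keep the objective continuous and the feasible set closed.
- Neither threshold can be raised, even on a set of parameters of positive measure within a given box (Theorem 5.1).

Theorem 3.4 gives stability without a rate when the values of the objective merely form a totally bounded family. To our knowledge, these thresholds are new also for ordinary multiobjective programs.

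Estimating near-critical parameters cube by cube follows the quantitative Sard theory of Yomdin [23]. Bounding the probability of a small optimality gap is familiar from smoothed analysis [4]. The new ingredients are Proposition 3.3, which compensates for the missing monotonicity, and the matching construction.

Sect. 2 contains definitions and scalarization facts. Sect. 3 proves the stability estimates, and Sect. 4 applies them to well-posedness. Sect. 5 proves that the exponents are optimal, and Sect. 6 concludes.

## 2 Preliminaries

Let $A$ be a nonempty bounded subset of the Euclidean space $\mathbb R^n$, and let $T$ be a nonempty set. Let $Y,Z$ be nonzero real Banach spaces with closed, convex, pointed cones $C\subseteq Y$ and $C_Z\subseteq Z$ having nonempty interiors. Fix $e\in C$ and $e_Z\in C_Z$ such that the closed unit balls around them lie in the respective cones. We write $H$ for the Hausdorff distance, with $H(\emptyset,\emptyset)=0$, and $|\cdot|$ for Lebesgue outer measure.

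A nonempty set $E\subseteq Y$ is an *improvement set* if $E+C=E$ and $0\notin E$. As in [18], we require $E\subseteq C\setminus\{0\}$. We also fix an improvement set $D\subseteq Z$ with respect to $C_Z$. For $U,V,B\subseteq Y$, put
$$V\le_B^lU\iff U\subseteq V+B,\qquad V\le_B^uU\iff V\subseteq U-B.$$
The index $i\in\{l,u\}$ is fixed throughout, and $\ll_E^i$ means $\le^i_{\operatorname{int}E}$. Note that
$$V\le_B^iU\ \text{ and }\ U\le_{B'}^iU'\quad\Longrightarrow\quad V\le^i_{B+B'}U'.\tag{2.1}$$

A *problem* is a triple $p=(F,h,E)$, where $F:A\rightrightarrows Y$ has nonempty compact values and $h:A\times T\to Z$ is bounded. It stands for
$$\min\{F(x):x\in K(p)\},\qquad K(p)=\{x\in A:h(x,t)\notin\operatorname{int}D\ \ \forall t\in T\}.\tag{ISOP}$$

**Definition 2.1** [16, 18] A point $x\in K(p)$ is an *$E$-$i$-minimal solution* if $y\in K(p)$ and $F(y)\le_E^iF(x)$ imply $F(x)\le_E^iF(y)$. *Weak $E$-$i$-minimal solutions* are defined in the same way with $\ll_E^i$. The two solution sets are denoted by $E_i(p)$ and $W_i(p)$.

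We use a version of the Gerstewitz scalarization for sets [12–14]. For nonempty compact $U,V\subseteq Y$, let
$$\Gamma(U,V)=\sup\{s:V\le^i_{E+se}U\},\qquad \Delta(U,V)=\inf\{s\ge0:V\le^i_{C-se}U,\ U\le^i_{C-se}V\}.$$
Then $\Delta$ is a pseudometric and $\Delta\le H$. Continuity of $F$ with respect to $\Delta$ is Hausdorff $C$-continuity of $F$ if $i=l$, and of $-F$ if $i=u$.

**Lemma 2.1** *The function $\Gamma$ is finite and has the following properties.*

(i) $|\Gamma(U,V)-\Gamma(U',V')|\le\Delta(U,U')+\Delta(V,V')$, *and* $\Gamma(U+se,V+te)=\Gamma(U,V)+s-t$.

(ii) $\Gamma(U,V)+\Gamma(V,V')\le\Gamma(U,V')$, *and* $\Gamma(U,U)\le0$.

(iii) $V\ll_E^iU\iff\Gamma(U,V)>0$, *and* $V\le_E^iU\Rightarrow\Gamma(U,V)\ge0\Rightarrow V\le_C^iU$.

*Proof* The bounded set $U-V$ lies in $E+se$ for very negative $s$, so $\Gamma>-\infty$. Choose $y^*\in Y^*$ nonnegative on $C$ with $y^*(e)=1$. Then $\Gamma(U,V)\le\min y^*(U)-\min y^*(V)$ if $i=l$, and the same holds with maxima if $i=u$. Hence $\Gamma<\infty$ and $\Gamma(U,U)\le0$.

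The rest of (i) and (ii) follows from (2.1), $E+C=E$ and $E+E\subseteq E$. For the equivalence in (iii), use $E+se\subseteq\operatorname{int}E$ for $s>0$, and the fact that a compact subset of an open set stays in it under small translations. Finally, $\Gamma(U,V)\ge0$ gives $V\le^i_{C-se}U$ for all $s>0$, and $V+C$ and $U-C$ are closed. $\square$

The function $\psi(z)=\sup\{s:z\in D+se_Z\}$ is finite, $1$-Lipschitz, and positive exactly on $\operatorname{int}D$. Put
$$G_p(x,y)=\Gamma(F(x),F(y)),\qquad g_p(x)=\sup_{t\in T}\psi(h(x,t)),$$
so that $K(p)=\{g_p\le0\}$. We call $p$ *regular* if $K(p)$ is compact and $F$ is $\Delta$-continuous on it. This holds if $A$ is compact, $F$ is $\Delta$-continuous and each $h(\cdot,t)$ is continuous.

**Lemma 2.2** *For every problem $p$, the following statements hold.*

(i) $E_i(p)\subseteq W_i(p)=\{x\in K(p):G_p(x,y)\le0\ \ \forall y\in K(p)\}$.

(ii) *If $x\in K(p)$ and $G_p(x,y)<0$ for all $y\in K(p)\setminus\{x\}$, then $x\in E_i(p)$.*

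(iii) *If $p$ is regular and $x\in K(p)$, there is $\bar x\in E_i(p)$ with $\bar x=x$ or $G_p(x,\bar x)\ge0$.*

*Proof* If $G_p(x,y)>0$, then $G_p(y,x)<0$ by Lemma 2.1(ii). Statements (i) and (ii) now follow from Lemma 2.1(iii).

For (iii), write $y\preceq x$ if $y=x$ or $G_p(x,y)\ge0$. This is a preorder on $K(p)$ with compact lower sections. By Zorn's lemma, there is $\bar x\preceq x$ such that $y\preceq\bar x$ implies $\bar x\preceq y$. Suppose that $y\in K(p)$ and $F(y)\le_E^iF(\bar x)$. Then $\bar x\preceq y$, and so
$$F(\bar x)\le_C^iF(y)\le_E^iF(\bar x)\le_C^iF(y).$$
By (2.1), $F(\bar x)\le_E^iF(y)$. $\square$

We measure perturbations by
$$d(p,p')=\max\{\sup|G_p-G_{p'}|,\ \sup|g_p-g_{p'}|\}.$$
For $s>H(E,E')$ we have $E\subseteq E'-se$ and $E'\subseteq E-se$. Hence
$$d(p,p')\le\max\Big\{2\sup_x\Delta(F(x),F'(x))+H(E,E'),\ \sup_{x,t}\|h(x,t)-h'(x,t)\|\Big\}.\tag{2.2}$$
Estimates in terms of $d$ therefore cover uniform perturbations of $F$, $h$ and $E$.

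A given triple $(F,h,E)$ generates two families of problems, indexed by $\nu\in\{0,1\}$:
$$\begin{aligned}
p^0(w,\delta)&=(F,\ h-\delta e_Z,\ E+\varepsilon e), & w&=\varepsilon\in\Lambda_0:=(0,\infty),\\
p^1(w,\delta)&=(F+q_we,\ h-\delta e_Z,\ E), & w&=(a,v)\in\Lambda_1:=\mathbb R\times\mathbb R^n.
\end{aligned}$$
Here $\delta\in\mathbb R$ and $q_w(x)=a\|x\|^2+\langle v,x\rangle$. If $G,g$ are the functions associated with $(F,h,E)$, then those associated with $p^\nu(w,\delta)$ are $G_w$ and $g-\delta$, where
$$G_w(x,y)=\begin{cases}G(x,y)-\varepsilon,&\nu=0,\\ G(x,y)+q_w(x)-q_w(y),&\nu=1.\end{cases}$$

**Definition 2.2** Every problem is *$0$-admissible*, and the regular problems are *$1$-admissible*. For $\eta>0$, define the approximate solution set and the *stability modulus* by
$$S(p,\eta)=\{x\in A:g_p(x)\le\eta,\ \ G_p(x,y)\le\eta\text{ whenever }g_p(y)\le-\eta\},$$
$$\omega_\nu(p,\eta)=\sup\{\operatorname{dist}(x,E_i(p')):x\in S(p,\eta),\ p'\text{ is }\nu\text{-admissible},\ d(p,p')\le\eta\}.$$
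In this definition an empty supremum is $0$, and $\operatorname{dist}(x,\emptyset)=\infty$.

The modulus is nondecreasing in $\eta$. By Lemma 2.2(i),
$$d(p,p')\le\eta\quad\Longrightarrow\quad E_i(p')\subseteq W_i(p')\subseteq S(p,\eta).\tag{2.3}$$

## 3 Continuity and Hölder Continuity of the Solution Mapping

In this section we estimate the stability modulus under one of the following conditions.

**(B)** The family $\{F(x):x\in A\}$ is totally bounded with respect to $\Delta$.

**(L)** There is $L>0$ such that, for all $x,y\in A$ and $t\in T$,
$$\Delta(F(x),F(y))\le L\|x-y\|,\qquad\|h(x,t)-h(y,t)\|\le L\|x-y\|.$$

Condition (B) follows from (L). It also holds if $A$ is compact and $F$ is $\Delta$-continuous, or if $\dim Y<\infty$ and $\bigcup_xF(x)$ is bounded. We assume (B) from now on, so $G$ is bounded.

Fix $\nu$, a compact box $\Omega\subset\Lambda_\nu$ and a compact interval $J$. Constants denoted by $c$ depend only on $n,A,\Omega,J$, and also on $L$ when (L) is assumed.

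Let $Q$ be a closed coordinate cube with center $z$ and side $r\le1$ that meets $A$. Put
$$A_Q=A\cap Q,\qquad B_Q=\begin{cases}A,&\nu=0,\\ \{y\in A:\|y-z\|\ge\sqrt n\,r\},&\nu=1.\end{cases}$$
For $P\subseteq A_Q$, define
$$\varphi_P(w,\beta)=\inf_{x\in P}\ \sup\{G_w(x,y):y\in B_Q,\ g(y)\le\beta\},$$
where now $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. This extended-real function is continuous in $w$ and nondecreasing in $\beta$, and hence Borel.

With $P(\alpha)=\{x\in A_Q:g(x)\le\alpha\}$, the set of *near-critical parameters* of $Q$ is
$$\mathcal N(Q,\eta)=\{(w,\delta)\in\Omega\times J:\ \varphi_{P(\delta+\eta)}(w,\delta-\eta)\le\eta,\ \ \varphi_{P(\delta-\eta)}(w,\delta+\eta)\ge-\eta\}.$$

**Lemma 3.1** *Cover $A$ by such cubes of side $r$. If $(w,\delta)\in\Omega\times J$ belongs to none of the sets $\mathcal N(Q,\eta)$, then $\omega_\nu(p^\nu(w,\delta),\eta)\le2\sqrt n\,r$.*

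*Proof* Let $p=p^\nu(w,\delta)$ and $x\in S(p,\eta)\cap Q$. The point $x$ shows that the first inequality defining $\mathcal N(Q,\eta)$ holds, so the second fails. Thus there is $x'\in A_Q$ with $g(x')\le\delta-\eta$ and
$$G_w(x',y)<-\eta\quad\text{for all }y\in B_Q\text{ with }g(y)\le\delta+\eta.$$
Let $p'$ be $\nu$-admissible with $d(p,p')\le\eta$. Then $x'\in K(p')$, and $G_{p'}(x',\cdot)<0$ on $K(p')\cap B_Q$.

If $\nu=0$, Lemma 2.2(ii) gives $x'\in E_i(p')$. If $\nu=1$, Lemma 2.2(iii) gives a point of $E_i(p')$ outside $B_Q$. In both cases the point obtained is within $2\sqrt n\,r$ of $x$. $\square$

**Lemma 3.2** *For every bounded interval $I$, every $\beta\in\mathbb R$, $P\subseteq A_Q$ and $x\in A_Q$,*
$$|\{w\in\Omega:\varphi_P(w,\beta)\in I\}|\le c\,r^{-2\nu}|I|,\tag{3.1}$$
$$|\{w\in\Omega:\varphi_{\{x\}}(w,\beta)\in I\}|\le c\,r^{-\nu}|I|.\tag{3.2}$$

*Proof* We may assume that the functions are finite. For $\nu=0$ they are affine in $\varepsilon$ with slope $-1$, and both estimates follow.

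Let $\nu=1$ and $\zeta=(1,-2z)$. For $s\ge0$, $x\in A_Q$ and $y\in B_Q$,
$$G_{w+s\zeta}(x,y)-G_w(x,y)=s\big(\|x-z\|^2-\|y-z\|^2\big)\le-\tfrac34sr^2.$$
So $\varphi_P$ decreases at least at this rate along lines parallel to $\zeta$. Since $\|\zeta\|\le c$, Fubini's theorem gives (3.1).

For $y\in B_Q$, some coordinate of $x-y$ has absolute value at least $r/2$. Classify the points $y$ by such a coordinate and its sign. This writes $\varphi_{\{x\}}(\cdot,\beta)$ as the maximum of at most $2n$ functions, each monotone at rate at least $r/2$ in one coordinate of $v$. If the maximum lies in $I$, then one of these functions does. Fubini's theorem gives (3.2). $\square$

The next proposition is the main estimate. It uses the pseudometric
$$\sigma(x,x')=\sup_{w\in\Omega,\ y\in A}|G_w(x,y)-G_w(x',y)|\le\Delta(F(x),F(x'))+c\,\nu\|x-x'\|.\tag{3.3}$$

**Proposition 3.3** *Let $\eta,\rho>0$, and let $x_1,\dots,x_N\in A_Q$ satisfy $g(x_1)\le\dots\le g(x_N)$. Suppose that for each $x\in A_Q$ there is $j$ with*
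$$g(x_j)\le g(x)+\eta,\qquad\sigma(x,x_j)\le\rho.$$
*Put $\rho_j=\min_{k<j}\sigma(x_j,x_k)$ and $o_Q=\sup_{A_Q}g-\inf_{A_Q}g$. Then*
$$|\mathcal N(Q,\eta)|\le c\Big(\frac{\eta+\rho\,o_Q}{r^{2\nu}}+\frac{\eta}{r^\nu}\sum_{j=2}^N\rho_j\Big).\tag{3.4}$$

*Proof* For $1\le j\le N$, put $t_j=g(x_j)$ and $P_j=\{x_1,\dots,x_j\}$. Also put $P_0=\emptyset$, $t_{N+1}=\sup_{A_Q}g$ and $P_{N+1}=A_Q$. Let $k(\alpha)$ be the number of indices $j\in\{1,\dots,N+1\}$ with $t_j\le\alpha$, and define
$$m(w,\alpha,\beta)=\varphi_{P_{k(\alpha)}}(w,\beta).$$
This Borel function is nonincreasing in $\alpha$ and nondecreasing in $\beta$.

Let $\rho(\delta)=\rho$ if $\inf_{A_Q}g\le\delta+\eta\le\sup_{A_Q}g$, and let $\rho(\delta)=0$ otherwise. Then
$$m(w,\delta+2\eta,\beta)\le\varphi_{P(\delta+\eta)}(w,\beta)+\rho(\delta).$$
Inside the indicated interval this follows from the hypothesis. Below it, $P(\delta+\eta)$ is empty. Above it, $P_{k(\delta+2\eta)}=A_Q$.

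Since also $P_{k(\alpha)}\subseteq P(\alpha)$, every $(w,\delta)\in\mathcal N(Q,\eta)$ satisfies
$$m^-:=m(w,\delta+2\eta,\delta-2\eta)\le\eta+\rho(\delta),\qquad m^+:=m(w,\delta-2\eta,\delta+2\eta)\ge-\eta.$$
Hence one of the following alternatives holds:
$$0<m^-\le\eta+\rho(\delta),\qquad-\eta\le m^+\le0,\qquad m^-\le0<m^+.$$
By (3.1) and integration over $J$, the first two occur on a set of measure at most $c(\eta+\rho\,o_Q)r^{-2\nu}$.

For the third alternative, put
$$\Phi(\alpha,\beta)=|\{w\in\Omega:m(w,\alpha,\beta)\le0\}|.$$
If $2\le j\le N$ and $\varphi_{P_j}\le0<\varphi_{P_{j-1}}$ at $(w,\beta)$, then $-\rho_j<\varphi_{\{x_j\}}(w,\beta)\le0$. By (3.2), passing from $P_{j-1}$ to $P_j$ therefore increases $\Phi$ by at most $b_j:=c\,r^{-\nu}\rho_j$, *for every* $\beta$. For the two remaining steps, take $b_1=b_{N+1}=|\Omega|$. With $B(\alpha)=\sum_{j\le k(\alpha)}b_j$, we obtain $\Phi(\alpha,\beta)\le B(\alpha)$ and
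$$\Phi(\alpha',\beta)-\Phi(\alpha,\beta)\le B(\alpha')-B(\alpha)\qquad(\alpha\le\alpha').\tag{3.5}$$

Define $M(\alpha)=2B(\alpha)-\Phi(\alpha,\alpha)$. Adding (3.5) for $\beta=\alpha$ and for $\beta=\alpha'$ gives
$$0\le\Phi(\alpha',\alpha)-\Phi(\alpha,\alpha')\le M(\alpha')-M(\alpha).$$
Thus $M$ is nondecreasing, and $0\le M\le2\sum_jb_j$. Since $m^-\le m^+$, the third alternative occurs on a set of measure at most
$$\int_{\mathbb R}\big(M(\delta+2\eta)-M(\delta-2\eta)\big)\,d\delta\le8\eta\sum_{j=1}^{N+1}b_j.$$
As $r\le1$, this proves (3.4). $\square$

Our first theorem needs no continuity of $F$ or $h$.

**Theorem 3.4** *Assume (B), and let $\nu\in\{0,1\}$. For almost every $(w,\delta)\in\Lambda_\nu\times\mathbb R$,*
$$\omega_\nu(p^\nu(w,\delta),\eta)\to0\qquad(\eta\downarrow0).$$

*Proof* Fix $Q$ and $\rho>0$. By (3.3), $A_Q$ can be partitioned into finitely many sets of $\sigma$-diameter at most $\rho$. Choose an $\eta$-minimizer of $g$ in each of them, and apply Proposition 3.3. The number of points does not depend on $\eta$, and $\sigma$ is bounded. Hence
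$$\limsup_{\eta\downarrow0}|\mathcal N(Q,\eta)|\le c\rho\,o_Qr^{-2\nu}.$$
Since $\rho$ is arbitrary, the limit is zero.

For each $k$, cover $A$ by finitely many cubes of side $2^{-k}$, and choose $\eta_k>0$ with $\sum_Q|\mathcal N(Q,\eta_k)|\le2^{-k}$. The Borel–Cantelli lemma and Lemma 3.1 prove the assertion on $\Omega\times J$. Countably many such boxes cover $\Lambda_\nu\times\mathbb R$. $\square$

The following example shows that boundedness cannot replace total boundedness.

**Example 3.1** Let $Y=\ell^\infty([0,1])$ with its positive cone $C$, and take $e\equiv1$, $E=C\setminus\{0\}$, $Z=\mathbb R$, $e_Z=1$ and $D=(0,\infty)$. On $A=[0,1]\cup[2,3]$, with $T$ a singleton, put
$$F(s)=\{2\cdot\mathbf 1_{\{s\}}\},\qquad F(2+s)=F(s)-e,\qquad h(s)=h(2+s)=s\qquad(0\le s\le1).$$
Let $\varepsilon,\delta\in(0,1)$. Every feasible $s\in[0,1]$ is strictly dominated by $2+s$, so all solutions of $p^0(\varepsilon,\delta)$ lie in $[2,3]$. If $h$ is raised on $[2,3]$ by any $\eta>0$, then the point $\delta$ becomes minimal. Hence $\omega_0(p^0(\varepsilon,\delta),\eta)\ge1$ for all $\eta>0$.

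We now prove the main stability theorem. Note that $\kappa_\nu=\max\{n+2\nu,(n-1+\nu)^2\}$.

**Theorem 3.5** *Assume (L), and let $\nu\in\{0,1\}$. For almost every $(w,\delta)\in\Lambda_\nu\times\mathbb R$,*
$$\omega_\nu(p^\nu(w,\delta),\eta)=O\Big(\big(\eta\,|\log\eta|^{n+2}\big)^{1/\kappa_\nu}\Big)\qquad(\eta\downarrow0).\tag{3.6}$$

*Proof* Write $\kappa=\kappa_\nu$, and let $0<\eta\le r^\kappa\le1$. Divide $Q$ into $\ell^n$ equal cubes, where
$$\ell=\big\lceil(r^{1-\nu}/\eta)^{1/n}\big\rceil\le2(r^{1-\nu}/\eta)^{1/n}.$$
In each small cube that meets $A$, choose an $\eta$-minimizer of $g$, and order these points by their values of $g$. By (L) and (3.3), Proposition 3.3 applies with
$$N\le\ell^n,\qquad\rho=cr/\ell,\qquad o_Q\le cr,\qquad\rho_j\le c\,d_j,\quad\text{where }d_j=\min_{k<j}\|x_j-x_k\|.$$

We bound $\sum d_j$ by a standard packing argument (cf. [21]). For $0<t\le\sqrt n\,r$, the points with $d_j\ge t$ are $t$-separated, so there are at most $c(r/t)^n$ of them. The $k$-th largest of the numbers $d_j$ is therefore at most $crk^{-1/n}$. Hence $\sum d_j\le cr\ell^{n-1}$ if $n\ge2$, and $\sum d_j\le cr\log(2\ell)$ if $n=1$.

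For $n\ge2$, estimate (3.4) yields
$$|\mathcal N(Q,\eta)|\le c\Big(\frac{\eta}{r^{2\nu}}+\frac{r^{2-2\nu}}{\ell}+\eta\,r^{1-\nu}\ell^{n-1}\Big)\le c\Big(\frac\eta{r^{2\nu}}+\eta^{1/n}r^{(1-\nu)(2-1/n)}\Big).$$
Cover $A$ by at most $cr^{-n}$ cubes. Since $n^2-(1-\nu)(2n-1)=(n-1+\nu)^2$, Lemma 3.1 gives
$$\begin{aligned}
\big|\{(w,\delta)\in\Omega\times J:\omega_\nu(p^\nu(w,\delta),\eta)>2\sqrt n\,r\}\big|
&\le c\,\frac{\eta}{r^{n+2\nu}}+c\Big(\frac{\eta}{r^{(n-1+\nu)^2}}\Big)^{1/n}\\
&\le c\Big(\frac\eta{r^\kappa}\Big)^{1/n}.
\end{aligned}\tag{3.7}$$
For $n=1$, the same bound holds with an additional factor $\log(2/\eta)$.

Take $r_k=2^{-k}$ and $\eta_k=r_k^\kappa k^{-n-2}$. The resulting bounds are summable in $k$. By the Borel–Cantelli lemma, almost every parameter satisfies $\omega_\nu(p^\nu(w,\delta),\eta_k)\le2\sqrt n\,r_k$ for all large $k$. If $\eta_{k+1}<\eta\le\eta_k$, then $r_k^\kappa\le c\,\eta|\log\eta|^{n+2}$. The monotonicity of the modulus now gives (3.6). $\square$

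**Remark 3.1** The quadratic growth of $\kappa_\nu$ comes from the interaction of a moving constraint with many criteria. If $g$ is constant, then (3.4) with $N=1$ gives every exponent below $1/(n+2\nu)$.

Suppose instead that $\nu=0$, (L) holds, and $F$ is single-valued into $\mathbb R^m$ with $m<n$. In the proof above, one may subdivide a cube of side $cr$ containing $F(A_Q)$ in place of $Q$. This gives every exponent below $1/\max\{n,1+m(n-2)\}$. Theorem 5.1 shows that no such improvement holds for set-valued objectives, even in $\mathbb R^2$.

## 4 Well-posedness at Almost Every Parameter

We now apply the estimates to the two kinds of well-posedness considered in [18].

### 4.1 Levitin-Polyak Well-posedness

**Definition 4.1** [10, 18] A sequence $\{x_k\}\subseteq A$ is a *generalized LP minimizing sequence* for $p=(F,h,E)$ if there are $\eta_k\downarrow0$ and $u_k\in E_i(p)$ such that
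$$\operatorname{dist}(x_k,K(p))\le\eta_k,\qquad F(x_k)\le_E^iF(u_k)+\eta_ke.$$

**Theorem 4.1** *Let $A$ be compact, assume (L), and let $\nu\in\{0,1\}$. For almost every $(w,\delta)$ for which $p=p^\nu(w,\delta)$ is feasible, the following statements hold.*

(a) *The set $W_i(p)$ is nonempty and compact, and $W_i(p)=\operatorname{cl}E_i(p)$.*

(b) *Every generalized LP minimizing sequence for $p$ satisfies $\operatorname{dist}(x_k,E_i(p))=O(\eta_k^\alpha)$ for all $0<\alpha<1/\kappa_\nu$. In particular, it has a subsequence converging to a point of $W_i(p)$.*

*Proof* Take a parameter satisfying (3.6). The problem $p$ is regular, so $W_i(p)$ is nonempty and compact by Lemma 2.2. By (2.3), each of its points is within $\omega_\nu(p,\eta)$ of $E_i(p)$ for every $\eta>0$. This proves (a).

For (b), we have $g_p(x_k)\le L\eta_k$ and $G_p(u_k,x_k)\ge-\eta_k$. For $y\in K(p)$, Lemma 2.1(ii) gives
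$$G_p(x_k,y)\le G_p(u_k,y)-G_p(u_k,x_k)\le\eta_k.$$
Thus $x_k\in S(p,(1+L)\eta_k)$, and (3.6) applies with $p'=p$. $\square$

**Remark 4.1** The closure in (a) is needed, even for strictly convex problems. Let $K(p)=[0,2]$, $F(x)=\{x^2\}$ and $E=[s,\infty)$ with $0<s<4$. Then $E_i(p)=[0,\sqrt s)$ and $W_i(p)=[0,\sqrt s]$. For this reason we locate cluster points in $W_i(p)$, whereas [18, Definition 4.1] asks for them in $E_i(p)$.

### 4.2 Hadamard Well-posedness

**Theorem 4.2** *Let $\nu\in\{0,1\}$ and assume (B). If $\nu=1$, assume also that $A$ is compact, $F$ is $\Delta$-continuous and each $h(\cdot,t)$ is continuous. For almost every $(w,\delta)$, the problem $p=p^\nu(w,\delta)$ has the following properties, where $p'$ ranges over the $\nu$-admissible problems.*

(a) *Both $H(E_i(p'),E_i(p))$ and $H(W_i(p'),W_i(p))$ tend to $0$ as $d(p,p')\to0$.*

(b) *If (L) holds and $0<\alpha<1/\kappa_\nu$, there is $\eta_0>0$ such that*
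$$\max\{H(E_i(p'),E_i(p)),\ H(W_i(p'),W_i(p))\}\le d(p,p')^\alpha\quad\text{whenever }d(p,p')\le\eta_0.$$

(c) *If $p$ is regular and feasible, it is generalized Hadamard well-posed for weak efficiency. That is, $W_i(p)\ne\emptyset$, and whenever $d(p,p_k)\to0$ and $x_k\in W_i(p_k)$, a subsequence of $\{x_k\}$ converges to a point of $W_i(p)$.*

*Proof* The assumptions make $p$ itself $\nu$-admissible. Let $d(p,p')\le\eta$. By (2.3), the four solution sets lie in $S(p,\eta)$. By Definition 2.2, each point of $S(p,\eta)$ is within $\omega_\nu(p,\eta)$ of each of them. Both Hausdorff distances are therefore at most $\omega_\nu(p,\eta)$, and (a) and (b) follow from Theorems 3.4 and 3.5.

In (c), the set $W_i(p)$ is nonempty and compact by Lemma 2.2, and $\operatorname{dist}(x_k,W_i(p))\to0$ by (2.3) and Theorem 3.4. $\square$

**Remark 4.2** Compared with [18, Theorem 4.4 and Proposition 4.6], Theorem 4.2 assumes neither convexity nor continuity of the feasible set mapping. It also gives two-sided convergence and, under (L), a rate. By (2.2), it applies to every parametric family through $p$ whose members are admissible and whose data depend on the parameter in a uniformly Lipschitz way.

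In exchange, a null set of parameters must be excluded. For example, let $K(p)=[0,2]$, $F(x)=\{\min\{x,1\}\}$ and $E=(\varepsilon,\infty)$. The solution set is $[0,\varepsilon]$ for $0<\varepsilon<1$, and it is $[0,2]$ for $\varepsilon=1$.

## 5 Optimality of the Exponents

In this section, $A=[0,3]^n$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$ and $E=C\setminus\{0\}$. We take $Z=\mathbb R$, $e_Z=1$, $D=(0,\infty)$ and $T$ a singleton, so the constraint at level $\delta$ is $h(x)\le\delta$. Let $\mathrm{Sol}$ denote either $E_i$ or $W_i$.

**Theorem 5.1** *Let $n\ge1$ and $\nu\in\{0,1\}$. Let $\chi$ be a positive function with $\chi(\eta)=o(\eta^{1/\kappa_\nu})$ as $\eta\downarrow0$. There are data $F,h$ satisfying (L), with at most $2n$ points in each $F(x)$, and positive numbers $\eta_k\to0$, with the following property.*

*For every $(w,\delta)$ with all coordinates in $(0,1/3)$, the problem $p=p^\nu(w,\delta)$ is feasible, and there are regular problems $p_k$ such that*
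$$d(p,p_k)\le\eta_k,\qquad\frac{H(\mathrm{Sol}(p_k),\mathrm{Sol}(p))}{\chi(\eta_k)}\to\infty.$$
*If $n+\nu\ge3$, the problems $p_k$ can be chosen to differ from $p$ only in the level $\delta$.*

With $\chi(\eta)=\eta^{1/\kappa_\nu}/|\log\eta|$, a single example excludes all exponents above $1/\kappa_\nu$ on a whole box of parameters. The following lemma reduces the construction to a subset of $A$. We write $\mathbf 1=(1,\dots,1)\in\mathbb R^{2n}$.

**Lemma 5.2** *Let $A_0\subseteq A$ be nonempty and compact, let $f:A_0\to\mathbb R^{2n}$ and $g:A_0\to\mathbb R$ be Lipschitz, and let $L_0>0$. There are data $F,h$ satisfying (L), with at most $2n$ points in each $F(x)$ and $h=g$ on $A_0$, for which the following holds.*

*Let $q:A\to\mathbb R$ be $L_0$-Lipschitz, $\varepsilon\ge0$ and $\delta\in\mathbb R$. Put $p'=(F+qe,h-\delta,E+\varepsilon e)$ and*
$$G'(x,y)=\min_m\big(f_m(x)-f_m(y)\big)+q(x)-q(y)-\varepsilon.\tag{5.1}$$
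*Call $x\in A_0$* strict *if it is feasible and $G'(x,y)<0$ for all feasible $y\in A_0\setminus\{x\}$. Call it* rejected *if it is infeasible or $G'(x,y)>0$ for some feasible $y\in A_0$. Then:*

(a) *every strict point belongs to $E_i(p')$;*

(b) *if $x_0\in A_0$ and all points of $A_0$ at distance less than $s$ from $x_0$ are rejected, then $\operatorname{dist}(x_0,W_i(p'))\ge s/4$.*

*Proof* Let $L_g>0$ be a Lipschitz constant of $g$. Define
$$h(x)=\min_{y\in A_0}\big(g(y)+2L_g\|x-y\|\big),$$
and let $\hat x$ be a minimizer. Comparison with a point of $A_0$ nearest to $x$ gives $\|x-\hat x\|\le3\operatorname{dist}(x,A_0)$. So $h$ is a Lipschitz extension of $g$. Moreover, $\hat x$ is feasible whenever $x$ is.

Extend $f$ to a Lipschitz map on $A$, and add $L_1\operatorname{dist}(\cdot,A_0)\mathbf 1$ to the extension. For $L_1$ large, the resulting map, still denoted by $f$, satisfies
$$f_m(x)+q(x)\ge f_m(\hat x)+q(\hat x)+\operatorname{dist}(x,A_0)\tag{5.2}$$
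for all $m$, all $x\in A$ and all $L_0$-Lipschitz $q$. Choose $M\ge2\max_{m,x}|f_m(x)|$ and set
$$F(x)=\{(f_m(x)+Mm,\ f_m(x)-Mm):1\le m\le2n\}.$$
Then $\Gamma(F(x),F(y))$ is obtained from $f_m(x)-f_{m'}(y)-M|m-m'|$ by taking $\min_m\max_{m'}$ if $i=l$, and $\min_{m'}\max_m$ if $i=u$. The inner maximum is attained at $m=m'$. Thus $G_{p'}$ is given by (5.1) on all of $A\times A$.

By (5.2), $G'(x,y)\le G'(x,\hat y)-\operatorname{dist}(y,A_0)$. Since $G'(x,x)\le0$, a strict point $x$ satisfies $G'(x,y)<0$ for every feasible $y\in A\setminus\{x\}$. Lemma 2.2(ii) gives (a).

Also by (5.2), $G'(\hat x,y)\le G'(x,y)$. If $x\in W_i(p')$, then $\hat x$ is not rejected. Hence $s\le\|\hat x-x_0\|\le4\|x-x_0\|$, which proves (b). $\square$

The idea of the construction is to fill small cubes with candidates that become feasible one after another. Each candidate is minimal for a short range of $\delta$, after which a designated competitor becomes feasible and eliminates it.

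*Proof of Theorem 5.1* If $(n,\nu)=(1,0)$, take $F(x)=\{xe\}$ and $h=0$, and vary $\varepsilon$. The solution set is $[0,\varepsilon]$ and $\kappa_0=1$, so the assertion follows. We exclude this case below. Let $e_1$ be the first unit vector of $\mathbb R^n$.

*Step 1: Cells and copies.* For each $k\ge1$, let $\mu=2^{-k}$. Let $r=r_k$ be a power of $1/2$, as small in terms of $k$ as the steps below require. The *cells of generation $k$* are the dyadic cubes of side $r$ that tile $[0,1]^{n-1}\times[\mu,2\mu]$. Distinct cells, of any generations, have disjoint interiors. We write $z$ for the center of a cell $Q$. For $n\ge2$, a *layer* consists of the $\mu r^{1-n}$ cells of one generation with a common value of $z_1$.

In each cell we shall choose a compact set $P_Q\subseteq z+[0,r/20]^n$. Put $P=\bigcup_QP_Q$ and $\pi_0x=x$. The *copies* of $x\in P_Q$ are defined as follows.

- If $\nu=0$, there is one copy, $\pi_+x=x+2e_1$.
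- If $\nu=1$, there are two copies $\pi_\pm x$, the reflections of $x$ in the hyperplanes $x_1=z_1\pm r/8$. Their distances from $x$ are $\gamma_\pm(x)=r/4\mp2(x_1-z_1)\in(0,r)$.

Each piece $\pi_j(P_Q)$, including $j=0$, is at distance at least $r/10$ from all the other pieces. This gives the following criterion.

$(*)$ A map on a union of pieces is Lipschitz if it is uniformly Lipschitz on the pieces and, on each piece, differs by $O(r)$ from one fixed Lipschitz map.

In particular, each $\pi_j$ is Lipschitz on $P$. Let $A_0$ be the closure of the union of all pieces.

*Step 2: The objective.* We shall choose numbers $\tau_Q\in[-1,1]$ and, if $\nu=1$, a function $\lambda:P\to[0,1]$, subject to the following conditions.

- If $\nu=0$, then $|\tau_Q-z_1|\le r$ for all cells, or $|\tau_Q-z_2|\le r$ for all cells.
- If $\nu=1$, then $\lambda$ is $(40/r)$-Lipschitz on each $P_Q$.

For $x\in P_Q$, put $s_0(x)=0$ and
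$$s_+(x)=-\tau_Q\quad(\nu=0),\qquad s_\pm(x)=-\gamma_\pm(x)\big(\pm\lambda(x)+\tau_Qr/4\big)\quad(\nu=1).$$
Define
$$f(\pi_jx)=M_0\,(x,-x)+s_j(x)\mathbf 1.$$
By $(*)$, the functions $s_j$ and $f$ are Lipschitz, and $f$ extends continuously to $A_0$. Once $g$ is defined, we obtain $F,h$ from Lemma 5.2. We take $L_0$ large enough to allow the sum of any $1$-Lipschitz function and any $q_w$ with $w$ in the given box.

The function $G_w$ is then given by (5.1). For $x,y\in P$,
$$\min_m\big(f_m(x)-f_m(\pi_jy)\big)=-M_0\|x-y\|_\infty-s_j(y).$$
The functions $s_j$ and $q_w\circ\pi_j$ are uniformly Lipschitz. We can therefore fix $M_0$ so that, for all $w$ in the box,
$$G_w(x,\pi_jy)\le\theta_j(x)-\|x-y\|,\qquad\text{where }\theta_j(x):=G_w(x,\pi_jx).\tag{5.3}$$

Note that $\theta_0\le0$. Put $\theta=\max_{j\ne0}\theta_j$. If $\nu=0$, then $\theta=\tau_Q-\varepsilon$ on $P_Q$. If $\nu=1$, put $\xi=v_1+2az_1\in(0,1)$. Then
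$$q_w(\pi_\pm x)-q_w(x)=\gamma_\pm(x)(\pm\xi+ar/4),$$
and hence
$$\theta_\pm(x)=\gamma_\pm(x)\big(\pm(\lambda(x)-\xi)+(\tau_Q-a)r/4\big).$$
Consequently, for $\nu=1$,
$$\Theta(x):=|\lambda(x)-\xi|+(\tau_Q-a)r/4>0\quad\Longrightarrow\quad0<\theta(x)\le r\,\Theta(x).\tag{5.4}$$

*Step 3: The case $n+\nu\ge3$.* Here $\kappa_\nu=(n-1+\nu)^2$. In generation $k$, put
$$b=\frac{2^\nu r^{n-1}}{\mu},\qquad R=\Big(\frac4r\Big)^\nu,\qquad\ell=\frac{r^{1-2\nu}}{64\,b},\qquad\rho=\frac r{40\,\ell},\qquad\eta=\eta_k=\frac{rR}{\ell^n}.$$
For small $r$, the numbers $R$, $\ell$ and $\ell_1:=\ell/R$ are positive integers. Direct substitution gives
$$\rho=\tfrac85r^{2\nu}b,\qquad\eta=\begin{cases}(64/\mu)^n\,r^{(n-1)^2},&\nu=0,\\ 4(128/\mu)^n\,r^{n^2},&\nu=1.\end{cases}\tag{5.5}$$

We choose the numbers $\tau_Q$ as follows.

- If $\nu=0$, there are $\mu r^{2-n}=r/b$ cells with given $z_1,z_2$. Assign to them bijectively the multiples of $b$ in $(z_2-r/2,z_2+r/2]$. Each layer then receives all multiples of $b$ in $(0,1]$.
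- If $\nu=1$, assign to the $2/b$ cells of each layer bijectively the multiples of $b$ in $(-1,1]$.

Let $P_Q$ consist of the points
$$x=z+\rho\,(2\ell_1m_0+m_1,\ m_2,\dots,m_n),$$
with integers $0\le m_0<R$, $0\le m_1<\ell_1$ and $0\le m_2,\dots,m_n<\ell$. For such a point, define $\lambda(x)=m_0/R$ and
$$g(x)=z_1-\frac r2+r\sum_{t=2}^n\frac{m_t}{\ell^{\,t-1}}+\eta m_1,\qquad g(\pi_jx)=g(x)+\frac\eta2\quad(j\ne0).$$
For each fixed $m_0$, the values $g(x)$ run through all multiples of $\eta$ in $[z_1-r/2,z_1+r/2)$. In particular, $g$ takes the value $0$, so $p$ is feasible.

We check the Lipschitz conditions. Points with indices $m_0\ne m_0'$ are at distance at least $\rho\ell_1|m_0-m_0'|$, so $\lambda$ is $(40/r)$-Lipschitz on $P_Q$. The set $P_Q$ is $\rho$-separated, and on it
$$0\le g(x)-(z_1-r/2)-40(x_2-z_2)<40\rho.$$
Hence $g$ is $80$-Lipschitz on $P_Q$. Since also $|g(x)-x_1|\le r$, criterion $(*)$ shows that $g$ extends to a Lipschitz function on $A_0$.

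Now fix $(w,\delta)$ in the box. Put $\delta'=\eta\lfloor\delta/\eta\rfloor$ and $\delta''=\delta'+\eta/2$. Both are within $\eta$ of $\delta$. Take the layer of generation $k$ for which $\delta'\in[z_1-r/2,z_1+r/2)$.

If $\nu=0$, set $\bar m=0$ and $\tau=\varepsilon$. If $\nu=1$, the number $\xi$ is the same for all cells of this layer. Let $\bar m\in\{0,\dots,R-1\}$ minimize $|\bar m-R\xi|$, and set $\tau=a-|\bar m-R\xi|\in(-1,1/3)$. In either case, the layer contains a cell $Q$ with $0<\tau_Q-\tau\le b$. By Step 2 and (5.5),
$$\theta>0\ \text{ on }P_Q,\qquad\theta\le r^{2\nu}b<\rho\ \text{ at the points of }P_Q\text{ with }m_0=\bar m.$$
Let $x\in P_Q$ be the point with $m_0=\bar m$ and $g(x)=\delta'$.

At level $\delta'$, the point $x$ is feasible and its copies are infeasible. Every other point of $P$ is at distance at least $\rho$ from $x$. By (5.3) and continuity,
$$G_w(x,y)\le\max\{0,\theta(x)\}-\rho<0$$
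for all $y\in A_0$ other than $x$ and its copies. Thus $x$ is strict, and $x\in E_i(p^\nu(w,\delta'))$.

At level $\delta''$, each feasible point of $P_Q$ has $g\le\delta'$, so its copies are feasible. Since $\theta>0$ on $P_Q$, every point of $P_Q$ is rejected. Lemma 5.2(b) gives
$$\operatorname{dist}\big(x,W_i(p^\nu(w,\delta''))\big)\ge r/40.$$
By the triangle inequality, one of the two problems $p_k\in\{p^\nu(w,\delta'),p^\nu(w,\delta'')\}$ satisfies
$$d(p,p_k)\le\eta_k,\qquad H(\mathrm{Sol}(p_k),\mathrm{Sol}(p))\ge r_k/80.\tag{5.6}$$

*Step 4: The cases $(n,\nu)=(2,0)$ and $(1,1)$.* Here $\kappa_\nu=n+2\nu$. Take $g=0$ on $A_0$, and put
$$b=r^n/\mu,\qquad\eta=\eta_k=2r^{2\nu}b=(2/\mu)\,r^{\kappa_\nu}.$$
For small $r$ we have $\eta\le r/10$.

If $\nu=0$, let $P_Q=\{z\}$, and assign to the cells of each layer the multiples of $b$ in $(z_1-r/2,z_1+r/2]$ as their numbers $\tau_Q$. If $\nu=1$, let $P_Q=\{z+(\lambda r/20)e_1:0\le\lambda\le1\}$, which also defines the function $\lambda$. Assign to the $1/b$ cells of the generation the multiples of $b$ in $(0,1]$.

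Fix $(w,\delta)$ in the box. Let $\tau=\varepsilon$ if $\nu=0$, and $\tau=a$ if $\nu=1$. Choose a cell $Q$ of generation $k$ with $0<\tau_Q-\tau\le b$. Let $x=z$ if $\nu=0$, and let $x\in P_Q$ satisfy $\lambda(x)=\xi$ if $\nu=1$. By Step 2, $\theta>0$ on $P_Q$ and $\theta(x)\le\eta/2$. All points of $A_0$ are feasible, so all points of $P_Q$ are rejected. Hence $\operatorname{dist}(x,W_i(p))\ge r/40$.

Let $p_k$ be obtained by adding $\min\{\eta,\|\cdot-x\|\}\,e$ to the objective of $p$. Then $d(p,p_k)\le\eta$. The function $G_w(x,\cdot)$ does not increase, and it drops by $\eta$ on $\operatorname{cl}\pi_j(P)$ for $j\ne0$. By (5.3), $x$ is strict for $p_k$. So (5.6) holds again.

*Step 5: Choice of the scales.* In all cases $\eta_k=c_kr_k^{\kappa_\nu}$, where $c_k$ does not depend on $r_k$. Since $\chi(c_kr^{\kappa_\nu})=o(r)$ as $r\downarrow0$, we can choose $r_k$ so small that $\eta_k\le1/k$ and $\chi(\eta_k)\le r_k/k$. The theorem now follows from (5.6). $\square$

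**Remark 5.1** The extended map $f:A\to\mathbb R^{2n}$ of Lemma 5.2, ordered by $\mathbb R_+^{2n}$, has the same function $G$. Both thresholds are therefore optimal also for Lipschitz multiobjective programs with $2n$ objectives and one inequality constraint. For $\nu=1$, the sets concerned are the ordinary Pareto and weak Pareto solution sets.

## 6 Conclusions

For implicit set optimization problems with Lipschitz data in $n$ variables, we determined the supremum of the Hölder exponents that are guaranteed at almost every parameter. It is $1/\max\{n,(n-1)^2\}$ when the improvement set and the constraint level are translated. It is $1/\max\{n+2,n^2\}$, for regular perturbed problems, when a quadratic term in the objective replaces the translation of the improvement set. This answers the Hölder continuity question of [18] for (ISOP) with finitely many variables in the almost-everywhere sense. It also yields LP and Hadamard well-posedness without convexity or a constraint qualification.

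The results do not identify the exceptional parameters of a given problem. We also do not know whether the logarithmic factor in (3.6) can be removed.

## References

1. Anh, L.Q., Nguyen, K.T., Tam, T.N.: On Hölder continuity of approximate solution maps to vector equilibrium problems. Turk. J. Math. **41**, 1591–1607 (2017)
2. Attouch, H., Wets, R.J.-B.: Quantitative stability of variational systems: III. ε-approximate solutions. Math. Program. **61**, 197–214 (1993)
3. Bednarczuk, E.M.: Stability analysis for parametric vector optimization problems. Dissertationes Math. **442** (2007)
4. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
5. Bolte, J., Hochart, A., Pauwels, E.: Qualification conditions in semialgebraic programming. SIAM J. Optim. **28**, 1867–1891 (2018)
6. Chicco, M., Mignanego, F., Pusillo, L., Tijs, S.: Vector optimization problems via improvement sets. J. Optim. Theory Appl. **150**, 516–529 (2011)
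7. Daniilidis, A., Pang, C.H.J.: Continuity of set-valued maps revisited in the light of tame geometry. arXiv:0905.0373 (2009)
8. Dhingra, M., Lalitha, C.S.: Set optimization using improvement sets. Yugosl. J. Oper. Res. **27**, 153–167 (2017)
9. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
10. Duy, T.Q.: Levitin-Polyak well-posedness in set optimization concerning Pareto efficiency. Positivity **25**, 1923–1942 (2021)
11. Duy, T.Q.: Hadamard well-posedness for a set optimization problem with an infinite number of constraints. Optimization **73**, 1625–1643 (2024)
12. Gerth, C., Weidner, P.: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. **67**, 297–320 (1990)
13. Han, Y.: Cone sequential compactness, weak minimal point sets, and applications to set optimization problems. arXiv:2612.31957 (2026)
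14. Hernández, E., Rodríguez-Marín, L.: Nonconvex scalarization in set optimization with set-valued maps. J. Math. Anal. Appl. **325**, 1–18 (2007)
15. Khan, A.A., Tammer, C., Zălinescu, C.: Set-Valued Optimization. Springer, Heidelberg (2015)
16. Kuroiwa, D.: Existence theorems of set optimization with set-valued maps. J. Inform. Optim. Sci. **24**, 73–84 (2003)
17. Mao, J.Y., Wang, S.H., Han, Y.: The stability of the solution sets for set optimization problems via improvement sets. Optimization **68**, 2171–2193 (2019)
18. Peng, Z.Y., Zeng, Y., Chuong, T.D., Yun, S., Yang, X.: Solution stability and well-posedness for classes of parametric set optimization problems. J. Optim. Theory Appl. **208**, 17 (2026)
19. Rocca, M.: Genericity of well-posed vector optimization problems. arXiv:2106.00361 (2021)
20. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
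21. Steele, J.M.: Cost of sequential connection for points in space. Oper. Res. Lett. **8**, 137–142 (1989)
22. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
23. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495–515 (1983)
24. Yu, J.: Essential weak efficient solution in multiobjective optimization problems. J. Math. Anal. Appl. **166**, 230–235 (1992)
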